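# A One-Lemma Proof of Robust and Secure Steganography in Asymmetric Resource Scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steganography with generative models usually obliges the receiver to run the sender's model. Bai, Yang, Pang, Xu, Yang and Huang gave a framework whose decoder needs only the key and the text, and stated that it is secure, correct and robust against substitution. This paper gives a shorter and self-contained proof of all three guarantees. The main observation is that flipping a token bit has the same effect on the expected score as flipping the secret bit. A binary symmetric channel with error probability $e$ therefore just multiplies the drift of the score by $1-2e$. Covertext, clean stegotext and corrupted stegotext then become three cases of one lemma. The proof avoids an invalid step in the original robustness argument, and shows that every constant $e<1/2$ can be tolerated.

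## 1. Introduction

A censor who blocks ciphertext may still let ordinary text pass. Steganography exploits this by hiding messages in the random choices of a text generator. In many provably secure systems the receiver must repeat the sender's computation, which requires both the model and its input.

Bai et al. [1] removed this requirement. Their encoder chooses the order of two probability intervals according to the secret bit. Their decoder adds up keyed scores until the sum crosses a threshold. Their main result, stated as four theorems, is that the system is secure, extracts no bit from covertext, extracts no wrong bit from stegotext, and survives random bit flips. Two obstacles complicate its proof.

**Separate cases:** security is argued through five games, and each of the three decoding guarantees has its own argument. Those arguments consider a single text length, although the decoder tests after every bit.

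**Counting of errors:** robustness is argued by bounding the number of flips and charging each flip its worst possible cost. This leads to a long calculation, and the tail bound used for the number of flips is false (Section 4).

In this paper we compute one conditional expectation for the *received* bit, and never count flips. Our contributions are the following.

1. **One lemma for all decoding guarantees.** Each of them follows from Lemma 1 in a few lines. The lemma is proved from first principles.
2. **Full generality.** We treat the algorithms of [1] with their stopping rules, for every admissible score function. Token bits may depend on one another arbitrarily.
3. **Stronger robustness.** With the encoder setting of [1], every constant error rate below $\frac12(1-\frac{\sqrt2}{2})\approx14.6\%$ is tolerated, and this limit is exact. A more cautious encoder tolerates any constant rate below $1/2$.

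## 2. Background and Related Work

### 2.1. Preliminaries

**2.1.1. Channel.** Tokens are written as strings of $w$ *token bits*, for a fixed $w$. Given a prefix, a language model assigns a conditional probability to each successive token bit. By the chain rule, sampling bit by bit is the same as sampling token by token.

**2.1.2. Steganography.** The encoder receives a key of length $\lambda$, a model, a prefix and a secret. The decoder receives only the key and a text. The next three definitions are those of [1].

**2.1.3. Security.**

**Definition 1.** A system is *computationally secure* if every probabilistic polynomial-time censor has negligible advantage in telling an oracle for the steganographic sampler from an oracle for the model's sampler.

**2.1.4. Correctness.**

**Definition 2.** A system is *correct* if, except with negligible probability, the decoder returns $\emptyset$ on covertext and returns the secret on stegotext.

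**2.1.5. Robustness against Substitution.** The binary symmetric channel $\mathcal C_e$ flips each bit with probability $e$, independently of everything else.

**Definition 3.** A system is *$e$-robust* if the decoder recovers the secret from an $n$-bit stegotext sent through $\mathcal C_e$, except with probability negligible in $n$.

### 2.2. Related Work

**2.2.1. Theoretical Steganography.** Computational security for steganography goes back to Hopper, Langford and von Ahn [2]. Christ, Gunn and Zamir [3] reduce tokens to bits, sample each bit with a pseudorandom number $r$, and score it by a function of $r$ or $1-r$. Zamir [4] transmits messages by waiting for such a score to cross a square-root threshold. Christ and Gunn [5] tolerate every constant flip rate below $1/2$, even without shared state. Theirs is a different system, built from pseudorandom codes under LPN-type assumptions.

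**2.2.2. Practical Steganography.** Meteor [6] and Discop [7] need the model at the decoder, so the closest analyses come from watermarking. Kuditipudi et al. [8] show that inverse transform sampling preserves the model's distribution under any ordering. They analyze detection through an expected score gap and concentration, and we follow that pattern. MirrorMark [9] and PIVOT [10] embed messages by mirroring. PIVOT also derives opposite drifts for the two secret bits. It proves recovery for fixed blocks under a regularity condition on every next-token distribution, and studies substitutions experimentally. Su, Wang and Zhao [11] use martingale methods for sequential detection.

Our security argument is the standard one of [3], [8], and our concentration step is that of Hoeffding [12] and Azuma [13]. It is also classical that $\mathcal C_e$ scales correlations by $1-2e$. What we add is the reduction of all decoding guarantees of [1] to one identity.

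## 3. Method

### 3.1. Settings of Asymmetric Resource Scenario

The parties share a pseudorandom generator (PRG) with outputs $r_1,r_2,\ldots\in[0,1)$, and each output is used for only one token bit. As in [1], we treat these outputs as real numbers. The model and the scores are efficiently computable, and covertext is sampled efficiently without the key.

The error bound $P_e$ is negligible in $\lambda$, and $L=\ln(1/P_e)$ is polynomially bounded. Texts have at most $N$ token bits, where $N$ is a polynomially bounded multiple of $w$. For each constant $\delta>0$, the quantity
$$\eta(\delta)=2N P_e^{4\delta^2}$$
is then negligible. Anything negligible in $\lambda$ is also negligible in the text length $n\le N$.

In the *ideal experiment* the $r_i$ are independent and uniform. The censor's acceptance, the encoder's failure to finish and each decoding failure can be tested in polynomial time from the $r_i$. By the definition of a PRG, their real and ideal probabilities differ negligibly. **We therefore work in the ideal experiment from now on.**

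### 3.2. Steganography in Asymmetric Resource Scenario

**3.2.1. Construction.** The framework of [1] uses a bounded measurable function $f$ on $[0,1]$ such that
$$g(q)=\int_0^q\big(f(r)-f(1-r)\big)\,dr>0\qquad(0<q<1).$$
Its decision bounds are unchanged when $f$ is shifted or multiplied by a positive constant. We may thus assume that $\int_0^1f=0$ and $f_{\max}-f_{\min}=1$. Then $g$ is $1$-Lipschitz and $g(0)=g(1)=0$, so
$$0\le g(q)\le\min(q,1-q).\tag{1}$$

Let $B$ be the secret bit and put $\sigma=(-1)^B$. At step $i$, let $q_i$ be the model's probability that the next token bit equals $B$. The sampler outputs
$$x_i=\begin{cases}B&\text{if }r_i<q_i,\\ 1-B&\text{otherwise.}\end{cases}\tag{2}$$

**3.2.2. Encoding & Decoding.** Put $s(0,r)=f(r)$ and $s(1,r)=f(1-r)$. For a bit string $y$, define
$$S_n(y)=\sum_{i=1}^n s(y_i,r_i),\qquad T_n=\sqrt{2nL}.$$
The decision bound $\exp(-S_n^2/(2n))\le P_e$ of [1] reads $|S_n|\ge T_n$.

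- The **decoder** stops at the first $n\ge1$ with $|S_n(y)|\ge T_n$. It returns $0$ if the sum is positive and $1$ if it is negative. If the text ends first, it returns $\emptyset$.
- The **encoder** uses the error bound $P_e^{c^2}$ for a constant $c\ge1$. It is finished at the first positive multiple $\tau$ of $w$ with $|S_\tau(x)|\ge cT_\tau$.

Bai et al. take $c=1$ without noise and $c=\sqrt2$ with noise. For the analysis, we let the sampler and the channel run for all $N$ steps. The text actually sent may be any initial segment containing the first $\tau$ bits.

Let $\mathbb E_i$ denote expectation conditioned on everything that happened before step $i$. Define the *drift*
$$V_n=\sum_{i=1}^n\mathbb E_i[g(q_i)]\ \ge 0 .$$

**Lemma 1.** *Let $y=\mathcal C_e(x)$ and $\delta>0$. Except with probability $\eta(\delta)$,*
$$\big|\sigma S_n(y)-(1-2e)V_n\big|<\delta T_n\qquad\text{for all }1\le n\le N.\tag{3}$$

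*Proof.* Let $B_i=1-B$ if the channel flips bit $i$, and $B_i=B$ otherwise. By (2), $y_i=B_i$ exactly when $r_i<q_i$. Hence
$$s(y_i,r_i)=s(1-B_i,r_i)+(-1)^{B_i}\,\mathbf 1\{r_i<q_i\}\,\big(f(r_i)-f(1-r_i)\big).$$
Given the past, $q_i$ and $B_i$, the number $r_i$ is uniform. So the first term has mean $0$ and the second has mean $(-1)^{B_i}g(q_i)$. The independent sign $(-1)^{B_i}$ has mean $(1-2e)\sigma$, which gives
$$\mathbb E_i[\sigma s(y_i,r_i)]=(1-2e)\,\mathbb E_i[g(q_i)].\tag{4}$$

Thus the difference in (3) is a sum $D_1+\dots+D_n$ in which each $D_i$, given the past, has mean $0$ and lies in an interval of length $1$. The function $\psi(\theta)=\ln\mathbb E_i\exp(\theta D_i)$ satisfies $\psi(0)=\psi'(0)=0$. Also $\psi''\le1/4$, because $\psi''(\theta)$ is the variance of a distribution on that interval. So $\psi(\theta)\le\theta^2/8$, and successive conditioning gives $\mathbb E\exp(\theta\sum_{i\le n} D_i)\le\exp(n\theta^2/8)$. Markov's inequality with $\theta=\pm4t/n$ yields
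$$\mathbb P\Big\{\Big|\sum_{i\le n}D_i\Big|\ge t\Big\}\le2\exp(-2t^2/n).$$
Take $t=\delta T_n$ and sum over $n\le N$. ∎

### 3.3. Properties of the Framework

The theorems below are numbered as in [1].

**3.3.1. Capacity.** A deterministic model can carry no message, so the encoder needs some drift in order to finish. If $V_N\ge(c+1)T_N$, then (3) with $e=0$ and $\delta=1$ gives $\sigma S_N(x)>cT_N$, and hence $\tau\le N$.

Bai et al. treat the steps as independent and identically distributed, with the probability of bit $0$ drawn from a fixed density $\mathrm{pdf}$ symmetric about $1/2$. We call this the *i.i.d. model*. There $V_n=nK$, where
$$K=\int_0^1g(p)\,\mathrm{pdf}(p)\,dp .$$
Our $K$ is their $K/(f_{\max}-f_{\min})$. The positivity of $g$ and (1) give $0<K<1/2$. In this model we take $N\ge2(c+1)^2L/K^2$. Then $V_N\ge(c+1)T_N$, so the encoder finishes except with probability $\eta(1)$. This is our only use of independence between steps of the model.

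**3.3.2. Security.**

**Theorem 1.** *For every model the system is computationally secure, even if the censor chooses prefixes and secret bits adaptively.*

*Proof.* Given everything before it, $r_i$ is uniform. So (2) outputs $B$ with probability $q_i$, which is the model's own probability for that bit. In the ideal experiment the two oracles are therefore identical. ∎

**3.3.3. Correctness.**

**Theorem 2.** *On covertext, the decoder returns $\emptyset$ except with negligible probability.*

*Proof.* Condition on the covertext. It is the output of (2) for a model that produces this text with certainty. For that model $q_i\in\{0,1\}$, so $V_n=0$. Lemma 1 with $e=0$ and $\delta=1$ gives $|S_n|<T_n$ for all $n$. ∎

**Theorem 3.** *For every model and every $e\le1/2$, the decoder returns $1-B$ on $\mathcal C_e(x)$ with only negligible probability.*

*Proof.* Returning $1-B$ requires $\sigma S_n(y)\le-T_n$ for some $n$. Since $(1-2e)V_n\ge0$, Lemma 1 with $\delta=1$ excludes this. ∎

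In both proofs the ideal failure probability is at most $2NP_e^4$, which is below $P_e$ for large $\lambda$. Without noise the decoder stops no later than $\tau$, so by Theorem 3 it returns $B$. The system is thus correct whenever the encoder finishes with overwhelming probability.

**3.3.4. Robustness against Substitution.**

**Theorem 4.** *Suppose that $(1-2e)c\ge1+2\delta$ for a constant $0<\delta\le1$. For every model, the probability that the encoder finishes but the decoder fails to recover $B$ through $\mathcal C_e$ is negligible.*

*In particular, in the i.i.d. model with $c=\sqrt2$, the system is $e$-robust for every $e\le(1-\frac{\sqrt2}{2})K$. This includes the range $e\le(1-\frac{\sqrt2}{2})K-\frac1n$ stated in [1].*

*Proof.* Apply Lemma 1 to $y$, and also to $x=\mathcal C_0(x)$. Except with probability $2\eta(\delta)$, both conclusions hold. As in Theorem 3, neither $\sigma S_n(x)$ nor $\sigma S_n(y)$ then falls to $-T_n$. So if $\tau\le N$, we have $\sigma S_\tau(x)\ge cT_\tau$, and hence $V_\tau>(c-\delta)T_\tau$. Therefore
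$$\sigma S_\tau(y)>\big((1-2e)(c-\delta)-\delta\big)T_\tau\ge T_\tau .$$
The decoder stops by step $\tau$ and returns $B$.

For the second claim, $e\le(1-\frac{\sqrt2}{2})K$ gives $(1-2e)\sqrt2\ge1+(\sqrt2-1)(1-2K)$. So $\delta=(\sqrt2-1)(\frac12-K)$ works, and the encoder finishes by Section 3.3.1. ∎

The first claim covers every constant $e<\frac12(1-1/c)$, and hence any constant $e<1/2$ for a suitable $c$.

The length $n$ can also be fixed in advance, as in the calculation of [1]. In the i.i.d. model with $e<1/2$, take $L=n(1-2e)^2K^2/8$, so that $(1-2e)V_n=2T_n$. Lemma 1 with $\delta=1$ then bounds the ideal failure probability directly by $2n\exp(-n(1-2e)^2K^2/2)$.

**Longer messages.** The algorithms and decoding proofs of [1] concern the string that carries one secret bit. For $\ell$ bits, give each bit its own text or its own block of $N$ token bits, with its own PRG segment. Our bounds hold conditionally on the earlier blocks, so the failure probability grows by a factor of at most $\ell$. Without noise, variable-length blocks can follow one another directly, because the decoder can recompute $\tau$. Neither [1] nor this paper gives a rule for finding variable boundaries under noise.

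**Length of the text.** Definition 1, like the games in [1], compares samplers. It does not say that the stopping time $\tau$ looks natural. A sender who continues (2) to the public length $N$ hides $\tau$ as well, and keeps all the guarantees above.

## 4. Comparison with Existing Proofs

We know of no proof of these guarantees for this framework other than that of [1]. The related results in Section 2.2 concern other encoders and decoders.

| Guarantee | Argument in [1] | Argument here |
|---|---|---|
| Security | Five games | Replace the PRG first, and the samplers coincide |
| No bit from covertext | Tail bound at one length | Lemma 1 with zero drift |
| No wrong bit | A second tail bound, around the stegotext mean | Lemma 1 with nonnegative drift |
| Robustness | Count flips, bound their cost, average over $p$, insert the mean into the test | Lemma 1 for the sent and the received text |

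The shorter argument also closes three gaps.

1. The robustness proof of [1] bounds the probability of at least $ne+1$ flips by $2\exp(-2n)$. For fixed $0<e<1$, this probability tends to $1/2$ by the central limit theorem. Identity (4) makes the step unnecessary.
2. That proof checks the decision bound for the expected score, whereas the decoder sees the actual score. Lemma 1 controls the difference.
3. The encoder and decoder stop at random times. Lemma 1 holds at all lengths simultaneously, so it applies at those times.

## 5. Conclusion

With uniform randomness, the sampler of Bai et al. is the model's own sampler. Its score follows a drift whose sign is the secret bit. The drift vanishes on covertext and is multiplied by $1-2e$ under substitution. These facts give security, correctness and robustness. The model affects how long the encoder runs, but not the asymptotic error rate that the decoder tolerates.

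## References

[1] M. Bai, J. Yang, K. Pang, X. Xu, Z. Yang and Y. Huang, "Provably robust and secure steganography in asymmetric resource scenario," arXiv:2407.13499, 2024.

[2] N. Hopper, J. Langford and L. von Ahn, "Provably secure steganography," CRYPTO, 2002.

[3] M. Christ, S. Gunn and O. Zamir, "Undetectable watermarks for language models," COLT, 2024.

[4] O. Zamir, "Excuse me, sir? Your language model is leaking (information)," arXiv:2401.10360, 2024.

[5] M. Christ and S. Gunn, "Pseudorandom error-correcting codes," arXiv:2402.09370, 2024.

[6] G. Kaptchuk, T. Jois, M. Green and A. Rubin, "Meteor: Cryptographically secure steganography for realistic distributions," ACM CCS, 2021.

[7] J. Ding, K. Chen, Y. Wang, N. Zhao, W. Zhang and N. Yu, "Discop: Provably secure steganography in practice based on 'distribution copies'," IEEE S&P, 2023.

[8] R. Kuditipudi, J. Thickstun, T. Hashimoto and P. Liang, "Robust distortion-free watermarks for language models," arXiv:2307.15593, 2023.

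[9] Y. Jiang, M. Kordi Boroujeny, S. Suresh Kumar and K. Zeng, "MirrorMark: Generalizable mirrored sampling for multi-bit LLM watermarking," arXiv:2601.22246, 2026.

[10] W. Zhang, K. Pang, M. Bai, S. Gan and L. Zhu, "PIVOT: Distribution-preserving multi-bit watermarking with minimax-optimal scoring," arXiv:2611.24109, 2026.

[11] W. Su, R. Wang and Z. Zhao, "Online LLM watermark detection via e-processes," arXiv:2602.14286, 2026.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," J. Amer. Statist. Assoc., vol. 58, 1963.

[13] K. Azuma, "Weighted sums of certain dependent random variables," Tôhoku Math. J., vol. 19, 1967.

## Appendix A. The Robustness Threshold Is Exact

The theorems above do not depend on this appendix.

**Proposition 1.** *Fix $e$ with $\frac12(1-1/c)<e\le\frac12$, and suppose that the text is cut at $\tau$. For every model, the probability that the encoder finishes and the decoder returns any bit through $\mathcal C_e$ is negligible.*

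*Proof.* Choose $\delta>0$ with $(1-2e)c\le1-3\delta$, and apply Lemma 1 to $x$ and $y$. Let $1\le n\le\tau\le N$. The encoder had not finished at the last token boundary before $n$, and $|f|\le1$. Hence $|S_n(x)|\le cT_n+w$, and so $V_n<(c+\delta)T_n+w$. It follows that
$$|S_n(y)|<(1-2e)V_n+\delta T_n\le(1-\delta)T_n+w\le T_n$$
as soon as $\delta\sqrt{2L}\ge w$, which holds for large $\lambda$. ∎

For a text cut at $\tau$, the choice $c=1$ therefore tolerates no constant error rate, and the choice $c=\sqrt2$ has threshold exactly $\frac12(1-\frac{\sqrt2}{2})$.
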